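\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\depth}{depth}

\begin{document}
\title[Tangent planes for log-concave rejection sampling]{The Number of Tangent Planes Needed for Log-Concave Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a smooth log-concave target on the line, three tangents to the log-density give a rejection sampler with acceptance probability at least $1-1/e$. We ask how many tangent planes are needed to reach acceptance probability $\alpha$ for every log-concave target on $\R^d$. For all $d\geq1$ and $2^{-d}\leq\alpha<1$, the answer is $\sqrt d\,(1-\alpha^{2/d})^{-d/2}$ up to absolute constant factors, and the Gaussian already needs this many. For $\alpha\geq1/2$, adaptive rejection sampling, started from a suitable $(d+1)$-plane envelope, comes within a factor $O(d)$ of this worst-case count in expectation. The proof combines greedy cutting with an isoperimetric inequality for half-space depth. It also shows that, for volume ratios in the same range, no convex body needs more than a constant times as many circumscribing facets as the ball. For $d=1$ we find the exact leading constant: the worst-case rejection probability with $n$ optimal tangents is asymptotic to $\pi^2/(6n^2)$.
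\end{abstract}

\maketitle

\section{The tangent envelope problem}

Let $d\geq1$, let $U:\R^d\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, and suppose that $f=\exp(-U)$ satisfies $0<\int f<\infty$. We call such an $f$ a \emph{target}. An \emph{$n$-plane envelope} for $f$ is a function
\[
g=\exp(-\underline U),\qquad \underline U=\max\{\ell_1,\ldots,\ell_n\},
\]
where each $\ell_i$ is affine and $\ell_i\leq U$. We refer to the $\ell_i$ as tangent planes, since nothing is lost by raising each of them as far as possible. Rejection sampling from $g$ has acceptance probability $\int f/\int g$. For $0<\alpha<1$, let $N(f,\alpha)$ be the least $n$ for which this probability can be made at least $\alpha$, and put
\[
N_d(\alpha)=\sup_f N(f,\alpha),
\]
where the supremum is over all targets on $\R^d$.

Power \cite{power} samples the multivariate expectile-based distribution by reducing it to a log-concave law on the line and applying a lemma of Devroye \cite{devroye}. This lemma says that, for differentiable, strictly convex and coercive $U$, the tangents at the mode and at the two points where $U=\min U+1$ give acceptance probability at least $1-1/e$; see also H\"ormann \cite{hormann}. Our aim is to find what takes the place of this lemma when no reduction to the line is available, or when another acceptance probability is wanted.

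The answer is expressed through
\[
\Phi_d(\rho)=\sqrt d\,\left(1-\rho^2\right)^{-d/2},\qquad 0<\rho<1.
\]
Theorem~\ref{thm:main} states that, for all $d\geq1$ and $0<\alpha<1$,
\begin{equation}\label{eq:main}
\frac{\rho^2}{11}\,\Phi_d(\rho)\leq N_d(\alpha)\leq\frac{125}{\rho^2}\,\Phi_d(\rho),\qquad \rho=\alpha^{1/d},
\end{equation}
and that the lower bound holds for the Gaussian target. The two sides agree up to an absolute constant whenever $\alpha\geq2^{-d}$. Since $xe^{-x/2}\leq1-e^{-x}\leq x$ for $x\geq0$, we have
\begin{equation}\label{eq:phi}
\sqrt d\left(\frac{d}{2\log(1/\alpha)}\right)^{d/2}\leq\Phi_d(\alpha^{1/d})\leq\sqrt{\frac d\alpha}\left(\frac{d}{2\log(1/\alpha)}\right)^{d/2}.
\end{equation}
Thus Devroye's three tangents become, up to absolute constants, $\sqrt d\,(cd)^{d/2}$ tangent planes, with $c=1.090\ldots$.

Theorem~\ref{thm:bodies} is the counterpart of \eqref{eq:main} for polytopes circumscribed about a convex body. Theorem~\ref{thm:ars} concerns adaptive rejection sampling, and Theorem~\ref{thm:line} gives the exact leading constant for $d=1$.

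Throughout, $D=d+1$. We write $|A|$ for volume, $B$ for the unit ball of $\R^D$, and $\omega_m$ for the volume of the unit ball of $\R^m$. We use the standard estimate
\begin{equation}\label{eq:omega}
\sqrt{\frac D{2\pi}}\leq\frac{\omega_d}{\omega_D}\leq\sqrt{\frac{D+1}{2\pi}}.
\end{equation}

\section{Earlier envelopes and approximations}

Gilks and Wild \cite{gilkswild} introduced adaptive rejection sampling, which adds tangents at rejected points. Multivariate versions were developed by Leydold and H\"ormann \cite{sweep} and H\"ormann \cite{bivariate}. The monograph \cite{hld} surveys these methods, and treats the asymptotically optimal placement of tangents for a fixed smooth univariate density. Achddou et al.\ \cite{achddou} give a minimax analysis of adaptive rejection under H\"older smoothness in place of log-concavity.

The closest quantitative results concern convex bodies in $\R^D$. For \emph{inscribed} polytopes with a given number of vertices, Macbeath \cite{macbeath} showed by symmetrisation that the ball is the hardest body to approximate in volume. An envelope corresponds to a \emph{circumscribed} polytope with a given number of facets, and there the exact analogue fails: a parallelogram is harder to enclose in a triangle than a disc is. Gruber \cite{gruber} found the asymptotic error for a fixed smooth body of positive curvature as the number of facets tends to infinity, but this does not give a bound which is uniform over bodies.

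Uniform bounds go back to Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bi}; see also \cite{barvinok,rsw}. The strongest that we know of is due to Nasz\'odi, Nazarov and Ryabogin \cite{nnr}. They control a dilation factor, which is more than we ask for. By polarity, their theorem gives volume ratio $r^D$ with $e^{O(d)}(1-r)^{-d/2}$ facets for $1/2<r<1$. This determines the required number of facets up to a factor exponential in the dimension. We reduce that factor to an absolute constant.

The main idea is to symmetrise the \emph{current envelope}, and not the target. Symmetrisation shows that every envelope has many deep points. If the target is too small to contain them all, then a single further plane removes a definite fraction of the envelope. Links between depth and polytopal approximation appear in the work of B\'ar\'any and Larman \cite{baranylarman} and of Sch\"utt \cite{schutt}, where depth is measured in the body being approximated.

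\section{A convex-body representation}

By a \emph{body} we mean a bounded convex subset of $\R^D$ with positive volume. We pass from targets to bodies by the ratio-of-uniforms construction \cite{km,hld}. For a target $f$, set
\[
K_f=\left\{(vx,v):x\in\R^d,\ v>0,\ v^D\leq f(x)\right\}.
\]
An integrable envelope $g$ is itself a target, and $K_g\supseteq K_f$.

\begin{prop}\label{prop:rou}
The set $K_f$ is a body of volume $\frac1D\int f$. If $X$ has density proportional to $f$, $V$ is an independent uniform variable on $(0,1)$, and $v=(Vf(X))^{1/D}$, then $(vX,v)$ is uniform on $K_f$.
\end{prop}

\begin{proof}
We have $K_f=\{(y,v):v>0,\ v\exp(U(y/v)/D)\leq1\}$. This is a sublevel set of the perspective of the convex function $\exp(U/D)$, and so is convex. It is bounded because an integrable log-concave function is bounded and decays exponentially. Finally, the map $(x,t)\mapsto(t^{1/D}x,t^{1/D})$ has constant Jacobian $1/D$, and carries $\{0<t\leq f(x)\}$ bijectively onto $K_f$.
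\end{proof}

We measure the quality of an envelope by $L=\log(\int g/\int f)$. To obtain a starting envelope, recall that a compact convex set with interior in $\R^m$ is contained in the image of its largest inscribed simplex under the homothety of ratio $-m$ about the centroid of that simplex.

\begin{lem}\label{lem:start}
Every target has a $(d+1)$-plane envelope with $L\leq2+2d\log(d+1)$.
\end{lem}

\begin{proof}
Normalise so that $\min U=U(0)=0$. The set $C=\{U\leq1\}$ is compact and convex, with non-empty interior. Using the ratio $-(d+1)$ above, we obtain a simplex $T$ which contains $C$ in its interior and has $|T|\leq(d+1)^d|C|$. Write $T=\{x:\max_i\langle a_i,x\rangle\leq1\}$, where $0\leq i\leq d$.

Each $\ell_i(x)=\langle a_i,x\rangle-1$ lies below $U$. This is clear where $t=\langle a_i,x\rangle<1$. Where $t\geq1$, we have $x/t\notin C$, so convexity gives $U(x)\geq tU(x/t)>t$. The resulting envelope has integral $e\,d!\,|T|$, whereas $\int f\geq|C|/e$. Hence $L\leq2+\log d!+d\log(d+1)$.
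\end{proof}

\section{A depth inequality}

The \emph{depth} of a point $w$ in a body $P$ is
\[
\depth_P(w)=\inf\left\{\frac{|P\cap H|}{|P|}:H\text{ is a closed half-space containing }w\right\}.
\]
If $P'\subseteq P$ is a body and $w\notin P'$, then some closed half-space containing $w$ has interior disjoint from $P'$. Therefore $|P'|\leq(1-\depth_P(w))|P|$, and
\begin{equation}\label{eq:cut}
\log|P'|\leq\log|P|-\depth_P(w).
\end{equation}

To find deep points, let $0<\tau<1$, and let $M_\tau(P)$ be the set of means of all probability densities which vanish outside $P$ and are bounded by $1/(\tau|P|)$. This is a convex subset of $P$, known as a zonoid trimmed region \cite{koshevoy} or an Ulam floating body \cite{hsw}. Part (i) of the next lemma appears in \cite{hsw}. Part (ii) is the symmetrisation argument used for centroid bodies; compare \cite{lyz,pp}. We include the short proofs.

\begin{lem}\label{lem:zonoid}
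Let $P$ be a compact body and let $0<\tau<1$.
\begin{enumerate}
\item[(i)] Every point of $M_\tau(P)$ has depth at least $\tau/e$ in $P$.
\item[(ii)] If $P^*$ is a Steiner symmetral of $P$, then $|M_\tau(P^*)|\leq|M_\tau(P)|$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $w\in M_\tau(P)$ and $u\neq0$. Choose $t$ so that the cap $C=P\cap\{\langle u,\cdot\rangle\geq t\}$ has volume $\tau|P|$. Among the admissible densities, the uniform density on $C$ maximises the mean of $\langle u,\cdot\rangle$. Thus the half-space $\{\langle u,\cdot\rangle\geq\langle u,w\rangle\}$ contains the centroid of $C$. By Gr\"unbaum's theorem \cite{grunbaum}, a half-space which contains the centroid of a body contains at least a fraction $1/e$ of its volume.

(ii) In suitable coordinates, with $y$ ranging over the projection of $P$,
\[
P=\{(y,t):|t-m(y)|\leq b(y)\},\qquad P^*=\{(y,t):|t|\leq b(y)\}.
\]
The two maps $(y,t)\mapsto(y,m(y)\pm t)$ are volume-preserving bijections from $P^*$ to $P$. Take an admissible density on $P^*$ with mean $(\bar y,\bar t)$, and let $\bar m$ be the mean of $m(y)$ under it. Its two images are admissible on $P$, and have means $(\bar y,\bar m\pm\bar t)$. By convexity, the chord of $M_\tau(P)$ above $\bar y$ has length at least $2|\bar t|$. Every chord of $M_\tau(P^*)$ in this direction is therefore no longer than the corresponding chord of $M_\tau(P)$, and Fubini's theorem finishes the proof.
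\end{proof}

For $L>0$, define $k(L)$ by
\begin{equation}\label{eq:k}
\frac1{k(L)}=6+7\sqrt{D+3}\;r\left(1-r^2\right)^{-(D+1)/2},\qquad r=e^{-L/D}.
\end{equation}
The function $k$ is positive and increasing.

\begin{prop}\label{prop:depth}
For every body $P\subset\R^D$ and every $L>0$,
\[
\left|\{w\in P:\depth_P(w)\geq k(L)\}\right|>e^{-L}|P|.
\]
\end{prop}

\begin{proof}
We may assume that $P$ is compact and that $|P|=|B|$. Let $c(\tau)$ be the distance from the origin to the centroid of a cap of $B$ with volume $\tau|B|$. The function $c$ is continuous, and decreases strictly from $1$ to $0$. By convexity and rotation invariance, $M_\tau(B)\supseteq c(\tau)B$.

For any $\eta>0$, finitely many Steiner symmetrisations turn $P$ into a body $P^*\supseteq(1-\eta)B$ of the same volume. For small $\eta$, the definition gives $M_\tau(P^*)\supseteq M_{\tau'}((1-\eta)B)$, where $\tau'=\tau(1-\eta)^{-D}$. Applying Lemma~\ref{lem:zonoid}(ii) and letting $\eta\downarrow0$, we obtain
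\begin{equation}\label{eq:iso}
|M_\tau(P)|\geq c(\tau)^D|P|.
\end{equation}

Choose $\tau$ with $c(\tau)=r=e^{-L/D}$, and let $B\cap\{x_1\geq t\}$ be the corresponding cap. Its first moment is given by
\[
r\tau=\frac{\omega_d}{\omega_D}\int_t^1x\left(1-x^2\right)^{d/2}\dd x=\frac{\omega_d}{\omega_D}\cdot\frac{(1-t^2)^{(D+1)/2}}{D+1}.
\]
If $t<0$, then $e/\tau<2e<6$. If $t\geq0$, then $t<r$, so \eqref{eq:omega} and $(D+1)^2\leq D(D+3)$ give
\[
\frac e\tau\leq e\sqrt{2\pi(D+3)}\;r\left(1-r^2\right)^{-(D+1)/2}.
\]
As $e\sqrt{2\pi}<7$, both cases yield $\tau/e>k(L)$. Decreasing $\tau$ slightly preserves this inequality and makes $c(\tau)>r$. The claim now follows from \eqref{eq:iso} and Lemma~\ref{lem:zonoid}(i).
\end{proof}

The next lemma converts the progress made by each cut into a count of cuts.

\begin{lem}\label{lem:count}
Let $0<L_\star<L_0$.
\begin{enumerate}
\item[(i)] Let $\kappa$ be positive and non-decreasing on $(0,\infty)$, and let $L_0\geq L_1\geq\cdots$. At most $1+\int_{L_\star}^{L_0}\kappa(L)^{-1}\dd L$ indices $j$ satisfy both $L_j>L_\star$ and $L_{j+1}\leq L_j-\kappa(L_j)$.
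\item[(ii)] With $r=e^{-L_\star/D}$, we have $\int_{L_\star}^{L_0}k(L)^{-1}\dd L\leq6L_0+63\,\Phi_d(r)/r$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) At most one such index has $L_{j+1}\leq L_\star$. For the others, the intervals $(L_{j+1},L_j)$ are disjoint subsets of $(L_\star,L_0)$, and $1/\kappa$ has integral at least $1$ over each of them.

(ii) The function $\phi(x)=(1-x^2)^{-d/2-1}$ is increasing, so Chebyshev's integral inequality gives
\[
\int_0^r\phi(x)\dd x\leq\frac2r\int_0^rx\phi(x)\dd x\leq\frac2{rd}\left(1-r^2\right)^{-d/2}.
\]
Substituting $x=e^{-L/D}$ in \eqref{eq:k} bounds the required integral by
\[
6L_0+7D\sqrt{D+3}\int_0^r\phi(x)\dd x\leq6L_0+\frac{14(d+1)\sqrt{d+4}}{rd}\left(1-r^2\right)^{-d/2}.
\]
Finally, $14(d+1)\sqrt{d+4}/d\leq28\sqrt{5d}<63\sqrt d$.
\end{proof}

We also record two properties of $\Phi_d$. With $\vartheta=d/D$,
\begin{equation}\label{eq:phifacts}
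\Phi_d(\rho^\vartheta)\leq\sqrt e\,\Phi_d(\rho),\qquad \rho^{-2}\,\Phi_d(\rho)\geq\frac e2\,d^{3/2}.
\end{equation}
The first follows from $1-\rho^{2\vartheta}\geq\vartheta(1-\rho^2)$, and the second from $(1-\rho^2)^{-d/2}\geq\exp(d\rho^2/2)\geq ed\rho^2/2$.

\section{The Gaussian and the ball}

For the Gaussian, the gap $U-\underline U$ is half the squared distance to the nearest point of tangency. The lower bound is therefore a statement about quantisation, and its exponential order is that of Shannon's rate--distortion function \cite{shannon}. To capture the factor $\sqrt d$ as well, we use a small-ball estimate.

\begin{lem}\label{lem:small}
Let $n\geq1$ and $0<\rho<1$. Suppose that a random variable $S\geq0$ satisfies $\E[S^2]\leq1-\rho^2$ and
\begin{equation}\label{eq:small}
\Prob(S\leq s)\leq\frac{ns^d}{\sqrt d\,(1-s^2)},\qquad0<s<1.
\end{equation}
Then $n\geq\rho^2\Phi_d(\rho)/11$.
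\end{lem}

\begin{proof}
If $\rho^2<1/(d+1)$, then $\rho^2\Phi_d(\rho)\leq\sqrt{ed}/(d+1)<1$, and there is nothing to prove. Otherwise, set $u=(1-\rho^2)(1+\frac1{2d})$. Then $1-u\geq\rho^2/2$ and $u^{d/2}\leq e^{1/4}(1-\rho^2)^{d/2}$, so
\[
\frac{2d}{2d+1}\,u\geq\E[S^2]\geq\int_0^u\left(1-\frac{2nt^{d/2}}{\sqrt d\,\rho^2}\right)\dd t\geq u\left(1-\frac{4e^{1/4}n}{(d+2)\rho^2\Phi_d(\rho)}\right).
\]
Rearranging gives $n\geq\rho^2\Phi_d(\rho)/(8e^{1/4})$, and $8e^{1/4}<11$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $0<\rho<1$. The bound $n\geq\rho^2\Phi_d(\rho)/11$ holds in each of the following cases.
\begin{enumerate}
\item[(i)] The target $\exp(-\|x\|^2/2)$ on $\R^d$ has an $n$-plane envelope with acceptance probability at least $\rho^d$.
\item[(ii)] There is a polytope $P\supseteq B$ with $n$ facets and $|B|\geq\rho^D|P|$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We may take the planes to be tangent at points $p_1,\ldots,p_n$. Then, for $x\neq0$,
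\[
\underline U(x)=\frac{\|x\|^2}2\left(1-S(x)^2\right),\qquad S(x)=\min_i\frac{\|x-p_i\|}{\|x\|}.
\]
For $X\sim\mathcal N(0,\rho^{-2}I_d)$, the hypothesis reads
\[
1\geq\frac{\rho^d}{(2\pi)^{d/2}}\int\exp(-\underline U)=\E\left[\exp\left(\frac{\|X\|^2}2\left(S(X)^2-(1-\rho^2)\right)\right)\right].
\]
Let $\widetilde X$ have the law of $X$ reweighted by $\|X\|^2$. Jensen's inequality gives $\E[S(\widetilde X)^2]\leq1-\rho^2$, so it remains to verify \eqref{eq:small} for $S(\widetilde X)$.

Maximising $t^{d+2}e^{-t^2/2}$ shows that the density of $\widetilde X$ is at most $A\|x\|^{-d}$, where
\[
A=\frac1{d\,(2\pi)^{d/2}}\left(\frac{d+2}e\right)^{(d+2)/2}.
\]
With $m=d/2+1$, Stirling's bound $\Gamma(m)\geq\sqrt{2\pi/m}\,(m/e)^m$ gives
\[
A\omega_d=\frac2d\cdot\frac{(m/e)^m}{\Gamma(m)}\leq\frac{\sqrt{d+2}}{d\sqrt\pi}\leq\frac1{\sqrt d}.
\]
For $0<s<1$, the set $\{x:\|x-p_i\|\leq s\|x\|\}$ is the ball with centre $c=p_i/(1-s^2)$ and radius $s\|c\|$. It is null if $p_i=0$. Otherwise, the integral of $\|x\|^{-d}$ over it is invariant under scaling, so we may take $\|c\|=1$. For $\Theta$ uniform on $\mathbb S^{d-1}$ and $0\leq t<1$, the normalisation of the Poisson kernel gives
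\[
\E\left[\|c+t\Theta\|^{-d}\right]=\E\left[\|tc+\Theta\|^{-d}\right]=\frac1{1-t^2},
\]
including when $d=1$. Consequently,
\[
\int_{\|x-c\|\leq s}\|x\|^{-d}\dd x=d\,\omega_d\int_0^s\frac{t^{d-1}}{1-t^2}\dd t\leq\frac{\omega_ds^d}{1-s^2}.
\]
A union bound over $i$ proves \eqref{eq:small}, and Lemma~\ref{lem:small} applies.

(ii) We may take $P=\{x:\max_i\langle u_i,x\rangle\leq1\}$ with unit vectors $u_i$. Let $\Theta$ be uniform on $\mathbb S^d$, and define $S\in[0,1)$ by $\sqrt{1-S^2}=\max_i\langle u_i,\Theta\rangle$. Polar integration and Jensen's inequality give
\[
\rho^{-D}\geq\frac{|P|}{|B|}=\E\left[(1-S^2)^{-D/2}\right]\geq\left(1-\E[S^2]\right)^{-D/2},
\]
so $\E[S^2]\leq1-\rho^2$. The event $\{S\leq s\}$ is a union of $n$ spherical caps. Projecting a cap onto its base shows that its probability is at most $\omega_ds^d/(D\omega_D\sqrt{1-s^2})$. By \eqref{eq:omega}, this implies \eqref{eq:small}.
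\end{proof}

\section{The worst-case number of planes}

Fix a target $f$ and $0<\alpha<1$, and put $L_\star=\log(1/\alpha)$. We build an envelope as follows.
\begin{enumerate}
\item Let $g$ be the envelope of Lemma~\ref{lem:start}.
\item Set $L=\log(\int g/\int f)$. If $L\leq L_\star$, return $g$.
\item Choose a point $w=(vx,v)\in K_g\setminus K_f$ with $\depth_{K_g}(w)\geq k(L)$.
\item Choose an affine $\ell\leq U$ with $\exp(-\ell(x))<v^D$. Replace $g$ by $\min\{g,e^{-\ell}\}$, and go back to step (2).
\end{enumerate}
When $U$ is differentiable at $x$, the tangent plane at $x$ is a valid choice in step (4).

\begin{thm}\label{thm:main}
Let $d\geq1$, $0<\alpha<1$ and $\rho=\alpha^{1/d}$. For every target, this construction returns an envelope with at most $125\rho^{-2}\Phi_d(\rho)$ planes and acceptance probability at least $\alpha$. Writing $\varphi_d(x)=\exp(-\|x\|^2/2)$, we have
\[
\frac{\rho^2}{11}\,\Phi_d(\rho)\leq N(\varphi_d,\alpha)\leq N_d(\alpha)\leq\frac{125}{\rho^2}\,\Phi_d(\rho).
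\]
In particular, uniformly over $d\geq1$ and $2^{-d}\leq\alpha<1$, both $N(\varphi_d,\alpha)$ and $N_d(\alpha)$ are within absolute constant factors of $\sqrt d\,(1-\alpha^{2/d})^{-d/2}$.
\end{thm}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}(i).

For the upper bound, Proposition~\ref{prop:rou} gives $|K_f|=e^{-L}|K_g|$. By Proposition~\ref{prop:depth}, the points of depth at least $k(L)$ in $K_g$ occupy a strictly larger volume, so step (3) is possible. The chosen point satisfies $U(x)>-D\log v$. A lower semicontinuous convex function is the supremum of its affine minorants, so step (4) is possible too.

The body of the new envelope excludes $w$. By \eqref{eq:cut}, each round therefore reduces $L$ by at least $k(L)$. We have $e^{-L_\star/D}=\rho^\vartheta\geq\rho$, so Lemmas~\ref{lem:start} and~\ref{lem:count} bound the total number of planes by
\[
(d+1)+1+6\left(2+2d\log(d+1)\right)+63\,\Phi_d(\rho^\vartheta)/\rho.
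\]
Using $\log(d+1)\leq\sqrt d$ and \eqref{eq:phifacts}, this is at most
\[
27d^{3/2}+104\,\Phi_d(\rho)/\rho\leq125\,\rho^{-2}\Phi_d(\rho).\qedhere
\]
\end{proof}

The same argument gives a circumscribed counterpart of Macbeath's theorem, up to a constant factor in the number of facets.

\begin{thm}\label{thm:bodies}
Let $d\geq1$ and $0<r<1$. Every compact body $K\subset\R^{d+1}$ is contained in a polytope $P$ with $|K|\geq r^{d+1}|P|$ and at most $75r^{-2}\Phi_d(r)$ facets. For the ball, at least $r^2\Phi_d(r)/11$ facets are necessary. Thus, for $r\geq1/2$, no body needs more than an absolute constant times as many facets as the ball.
\end{thm}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}(ii). For the upper bound, start with a simplex $P\supseteq K$ for which $L=\log(|P|/|K|)\leq D\log D$. While $L>D\log(1/r)$, use Proposition~\ref{prop:depth} to find $w\in P\setminus K$ of depth at least $k(L)$, and intersect $P$ with a closed half-space which contains $K$ but not $w$. By \eqref{eq:cut}, Lemma~\ref{lem:count} and \eqref{eq:phifacts}, the final number of facets is at most
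\[
D+2+6D\log D+63\,\Phi_d(r)/r\leq16d^{3/2}+63\,\Phi_d(r)/r\leq75\,r^{-2}\Phi_d(r).\qedhere
\]
\end{proof}

\section{Adaptive rejection sampling}

Step (3) above requires a deep point to be located. We now show that rejected proposals are deep often enough to make this search unnecessary.

Start from any integrable envelope $g_0$, and set $L_0=\log(\int g_0/\int f)$. Given the current envelope $g$, draw $X$ with density proportional to $g$, draw an independent uniform variable $V$, and accept $X$ if $Vg(X)\leq f(X)$. After each rejection, add a plane $\ell\leq U$, chosen measurably, with $\exp(-\ell(X))<Vg(X)$. For differentiable $U$, taking the tangent at $X$ gives the update of Gilks and Wild \cite{gilkswild} at rejected points.

\begin{thm}\label{thm:ars}
Let $d\geq1$ and $1/2\leq\alpha<1$. Let $R$ be the number of planes added before the acceptance probability first reaches $\alpha$. There is an absolute constant $C$ such that, for every target and every integrable initial envelope,
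\[
\E[R]\leq C\left(d+0.9^dL_0\right)\Phi_d(\alpha^{1/d}).
\]
In particular, $\E[R]=O(d\,N_d(\alpha))$ when $g_0$ is the envelope of Lemma~\ref{lem:start}.
\end{thm}

\begin{proof}
All implied constants are absolute. Put $\rho=\alpha^{1/d}\geq1/2$, $L_\star=\log(1/\alpha)<1$ and $\vartheta=d/D$. Define the non-decreasing function $\kappa(L)=k(\vartheta\min\{L,1\})$.

Condition on the history up to a given update, and suppose that the current envelope $g$ has $L>L_\star$. By Proposition~\ref{prop:rou}, the next rejected pair $(X,V)$ corresponds to a uniform point $w$ of $K_g\setminus K_f$, and the next update excludes $w$. Write $\lambda=\min\{L,1\}$. Proposition~\ref{prop:depth}, applied with $\vartheta\lambda$ in place of $L$, gives
\[
\Prob\left(\depth_{K_g}(w)\geq\kappa(L)\right)\geq\frac{e^{-\vartheta\lambda}-e^{-L}}{1-e^{-L}}\geq\frac{e^{-\vartheta\lambda}-e^{-\lambda}}{1-e^{-\lambda}}=\frac{e^{\lambda/D}-1}{e^\lambda-1}\geq\frac1{2D}.
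\]
On this event, \eqref{eq:cut} shows that $L$ falls by at least $\kappa(L)$. Lemma~\ref{lem:count}(i) gives a deterministic bound on the number of such events while $L>L_\star$. Summing their conditional probabilities yields
\[
\frac{\E[R]}{2D}\leq1+\int_{L_\star}^1\frac{\mathrm dL}{k(\vartheta L)}+\frac{L_0}{k(\vartheta)}.
\]

By Lemma~\ref{lem:count}(ii), the integral is at most $2(6+63\,\Phi_d(\rho^{\vartheta^2})/\rho)$. Two applications of \eqref{eq:phifacts} show that this is $O(\Phi_d(\rho))$.

For the last term, use $1-e^{-x}\geq xe^{-x/2}$ with $x=2d/D^2$ in \eqref{eq:k}. Together with \eqref{eq:phi} and $\log(1/\alpha)\leq\log2$, this gives
\[
\frac1{k(\vartheta)}=O\left(\sqrt d\,(d/2)^{d/2+1}\right)=O\left(d\,(\log2)^{d/2}\,\Phi_d(\rho)\right).
\]
Since $\sqrt{\log2}<0.9$, the first claim follows. The second follows from Lemma~\ref{lem:start} and the lower bound in Theorem~\ref{thm:main}.
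\end{proof}

\section{The exact constant on the line}

Let $U:\R\to\R$ be convex and coercive. Devroye's construction places its tangents at prescribed heights above $\min U$. A randomised choice of heights, made without reference to $U$, turns out to be asymptotically minimax. The device of averaging over a shifted angular grid is borrowed from classical work on polygons; see \cite{fejestoth}.

Fix $n\geq5$, and set
\[
h=\frac\pi{n-3},\qquad\gamma=\frac{h(1+2\cos h)}{3\sin h}=1-\frac{h^2}6+O(h^4).
\]
For $0\leq q<p\leq1$, let $z(p,q)=(p-q)^{-1}\int_q^p\log(1/t)\dd t$. The envelope is constructed as follows.
\begin{enumerate}
\item Draw $V$ uniformly from $(0,1)$. Cut $(-\pi/2,\pi/2)$ at $0$ and at the points $-\pi/2+(j+V)h$, for $0\leq j\leq n-4$. Almost surely, this gives $n-1$ cells.
\item For each cell, let $p>q$ be the values of $\cos^2$ at its endpoints. Take a tangent at the point where $U=\min U+z(p,q)$, to the right of the mode for a positive cell and to the left for a negative cell.
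\item Add the horizontal tangent at the mode.
\end{enumerate}
If the only cut is the one at $0$, then both heights equal $z(1,0)=1$, and we recover Devroye's envelope.

Let $F(s)=\cos^2s$ on $[0,\pi/2]$, extended by $1$ to the left and by $0$ to the right. For $-h<s<\pi/2$, put $\zeta(s)=z(F(s),F(s+h))$. The function $\zeta$ is continuous, and increases strictly from $0$ to $\infty$.

\begin{lem}\label{lem:trig}
We have $0<\gamma\leq1$. Moreover, for $-h<s<\pi/2$,
\[
\frac\gamma h\int_s^{s+h}F(t)\dd t\leq\exp(-\zeta(s)).
\]
\end{lem}

\begin{proof}
We first recall S\'andor's inequality \cite{sandor},
\[
\exp(-z(p,q))\geq\frac{p+\sqrt{pq}+q}3.
\]
By homogeneity and continuity, it amounts to $t\coth t-1\geq\log((1+2\cosh t)/3)$ for $t>0$. The two sides agree in the limit $t\downarrow0$. The derivative of their difference has the sign of $(2+\cosh t)\sinh t-t(1+2\cosh t)$, which vanishes at $0$ and has derivative $2(\sinh t-t)\sinh t\geq0$.

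In the same way, $(2+\cos h)\sin h-h(1+2\cos h)$ vanishes at $0$ and has derivative $2(h-\sin h)\sin h\geq0$. Hence $0<\gamma\leq(2+\cos h)/3\leq1$.

With $p=F(s)$ and $q=F(s+h)$, it now suffices to prove that
\[
G(s)=\frac{p+\sqrt{pq}+q}3-\frac\gamma h\int_s^{s+h}F(t)\dd t
\]
is non-negative. If $0\leq s\leq\pi/2-h$, write $c=\cos(2s+h)$. Then $p+q=1+c\cos h$, $\sqrt{pq}=(c+\cos h)/2$, and the integral is $(h+c\sin h)/2$. The terms in $c$ cancel, leaving $G(s)=(2+\cos h)/6-\gamma/2\geq0$.

If $-h<s<0$, put $b=s+h\in(0,h)$. Then
\[
G'(s)=\frac{\sin^2b}3\left(\frac{1+2\cos h}{\sin h}-\frac{1+2\cos b}{\sin b}\right)\leq0,
\]
so $G(s)\geq G(0)\geq0$.

If $\pi/2-h<s<\pi/2$, then $G'(s)=(\gamma/h-\frac23\tan s)\cos^2s$. This can change sign only from positive to negative, so $G(s)\geq\min\{G(\pi/2-h),G(\pi/2)\}=0$.
\end{proof}

\begin{thm}\label{thm:line}
For every $n\geq5$ and every convex and coercive $U:\R\to\R$, the random $n$-plane envelope $g$ constructed above satisfies
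\[
\E\left[\frac{\int g}{\int f}\right]\leq\frac1\gamma=1+\frac{\pi^2}{6n^2}+O(n^{-3}).
\]
Conversely, for the target $f(x)=\cos^2x$ on $(-\pi/2,\pi/2)$, every $n$-plane envelope has $\int g/\int f\geq1+(1-o(1))\pi^2/(6n^2)$ as $n\to\infty$. Consequently,
\[
N_1(\alpha)\sim\frac\pi{\sqrt{6(1-\alpha)}}\qquad\text{as }\alpha\uparrow1.
\]
\end{thm}

\begin{proof}
Normalise so that $\min U=U(0)=0$. By symmetry of the construction, it suffices to treat the positive half-line. For $y>0$, let $x(y)$ be the positive solution of $U(x)=y$. This function is increasing, and $\int_0^\infty f=\int_0^\infty x(y)e^{-y}\dd y$. Because of the horizontal tangent, $\min\underline U=\underline U(0)=0$, so the same formula holds for $g$ with the positive solution $\hat x(y)$ of $\underline U(x)=y$.

A tangent of slope $\sigma>0$ at height $z$ gives $\hat x(y)\leq x(z)+(y-z)/\sigma$. The height $z(p,q)$ is the mean of $y$ under the weight $e^{-y}$ on the interval $(-\log p,-\log q)$. This interval therefore contributes at most $(p-q)\,x(z(p,q))$ to $\int_0^\infty g$. The positive cells are the non-empty sets $(s,s+h)\cap(0,\pi/2)$, where $s$ ranges over a uniformly shifted grid of spacing $h$. Hence
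\[
\E\left[\int_0^\infty g\right]\leq\int_{-h}^{\pi/2}\frac{F(s)-F(s+h)}h\,x(\zeta(s))\dd s=\E[x(Z)],
\]
where $Z$ is a positive random variable with $\Prob(Z>\zeta(s))=h^{-1}\int_s^{s+h}F$. By Lemma~\ref{lem:trig}, $\Prob(Z>y)\leq e^{-y}/\gamma$ for every $y\geq0$. Since $x$ is non-negative and increasing, it follows that $\E[x(Z)]\leq\gamma^{-1}\int_0^\infty f$. This proves the first claim.

For $f=\cos^2$, we have $fU''=2$ and $\int f=\pi/2$. Fix a small $\eta>0$. Divide $[-\pi/2+\eta,\pi/2-\eta]$ into $M=M(\eta)$ intervals, on each of which $\min f\cdot\min U''\geq2(1-\eta)$. The breakpoints of $\underline U$ refine this partition into at most $n+M$ intervals $I$. On each $I$, the non-negative function $U-\underline U$ has second derivative $U''$, so
\[
U(x)-\underline U(x)\geq\tfrac12(x-x_I)^2\min_IU'',
\]
where $x_I$ is its minimiser on the closure of $I$. Using $g-f\geq f\,(U-\underline U)$ and then the convexity of the cube, we obtain
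\[
\int(g-f)\geq\frac{1-\eta}{12}\sum_I|I|^3\geq\frac{(1-\eta)(\pi-2\eta)^3}{12(n+M)^2}.
\]
Dividing by $\pi/2$, and letting $n\to\infty$ and then $\eta\downarrow0$, proves the converse.

Finally, the potential of any target on $\R$ is an increasing limit of finite, convex and coercive functions, and envelopes for these are envelopes for the target. By dominated convergence, the first claim gives $N_1(\alpha)\leq n$ whenever $\alpha<\gamma$. Together with the converse, this yields the stated asymptotics.
\end{proof}

\section{Comments and outlook}

\begin{enumerate}
\item The Gaussian lower bound applies to any envelope which is justified only by log-concavity and by the values of $U$ and $\nabla U$ at $n$ points. Indeed, the maximum $\underline U$ of the corresponding tangents is consistent with these values, and it can be made coercive by an arbitrarily small convex perturbation away from the points. Any such envelope must therefore dominate $\exp(-\underline U)$. The expectile-based family contains the Gaussian, so structural information of the kind used in \cite{power} is needed to avoid a super-exponential number of evaluations in building a uniformly efficient envelope.

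\item Theorem~\ref{thm:main} determines the exponential trade-off between size and efficiency. Fix $a>0$, and allow $\lfloor e^{ad}\rfloor$ planes. As $d\to\infty$, the $d$th root of the best acceptance probability which can be guaranteed for all targets tends to $\sqrt{1-e^{-2a}}$.

\item Our results count planes. They do not bound the arithmetic cost of drawing from a multivariate envelope, or the cost of finding the initial envelope. On the line, the construction of Theorem~\ref{thm:line} needs only the mode and the solutions of $n-1$ monotone equations. With $n=16$, it has $\gamma>0.99$.

\item We have not determined the exact leading constant for $d\geq2$, nor the correct power of $\rho$ in \eqref{eq:main} as $\rho\downarrow0$. We also do not know whether the factor $d$ in Theorem~\ref{thm:ars} is necessary. Its proof uses only that the new plane excludes the rejected point, whereas a tangent plane usually removes more.
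\end{enumerate}

\end{document}
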